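\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\sf Sparse Deep Learning Attains the Exact Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Spike-and-slab posteriors over deep ReLU networks are known to recover smooth regression functions at the minimax rate, up to a power of $\log n$. We show that they can be optimal down to the {\sl leading constant}. Our prior has uniformly chosen links, a uniform slab of finite precision, a random depth and shifts that are subject to Dropout. It involves no basis, bandwidth or smoothness level. On a regular design, and at {\sl every} bounded regression function, the risk of the posterior mean is at most $1+o(1)$ times that of the best monotone linear smoother, plus a nearly parametric remainder. The posterior mean therefore attains Pinsker's constant adaptively over Sobolev balls, even when a rough compositional function of lower complexity is added to the signal. On arbitrary designs, the whole posterior concentrates around H\"older functions of any smoothness at the minimax rate, up to a factor that may diverge as slowly as one wishes. The main proof compares the posterior with modified copies of itself and uses neither tests nor tempering.
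\end{abstract}

\noindent{\it Keywords:} Deep Learning, Non-parametric Bayes, Oracle Inequality, Pinsker Constant, Posterior Concentration, Spike-and-Slab

\section{Introduction}

The statistical theory of deep learning is largely a theory of rates. A rate does not distinguish a procedure that uses the data efficiently from one that needs a hundred times as many observations. For classical smoothers, the finer question was settled by Pinsker (1980), who found the exact asymptotic minimax risk over ellipsoids. Nussbaum (1985) carried the result over to regression, and Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001) attained the constant adaptively by shrinking blocks of coefficients. We ask whether a Bayesian deep network, which is given no basis and no blocks, can be equally efficient.

Our starting point is the main theorem of Polson and Ro\v{c}kov\'a (2018). For an $\alpha$-H\"older function of $p$ variables with unknown $\alpha<p$, their spike-and-slab posterior concentrates at the rate $n^{-\alpha/(2\alpha+p)}\log^\delta n$, where $\delta>1$. Later work covers dense networks (Kong and Kim, 2025), heavy-tailed weights (Castillo and Egels, 2025), composite Besov classes (Lee et al., 2025) and priors that do not depend on $n$ (Nguyen et al., 2026). Each of these results loses a power of $\log n$. For least squares over networks tuned to the smoothness, the logarithm was removed by Ou and B\"olcskei (2024) for univariate Lipschitz functions and by Nagler (2026) for all H\"older balls, with an unspecified constant. Coulson and Wells (2026) study exact minimaxity of network priors in a different problem, that of an unrestricted normal mean in fixed dimension. We know of no earlier result in which a deep network posterior attains a non-parametric minimax constant.

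For a modified version of the prior of Polson and Ro\v{c}kov\'a (2018), we improve their theorem in three ways. (a) The posterior mean satisfies an oracle inequality with leading constant one, relative to all monotone linear smoothers in any efficiently computable orthonormal basis. (b) It attains Pinsker's constant adaptively, over Sobolev balls and over their sums with compositional classes. (c) The restriction $\alpha<p$ disappears from the concentration result, and $\log^\delta n$ is replaced by $\sqrt\kappa$, where $\kappa\geq1$ is a hyperparameter. Parts (a) and (b) are the main contribution. They are proved for a regular design and need $\kappa\to\infty$, at any speed.

Arguments based on prior mass and entropy lose constant factors. Exponential weighting gives leading constant one (Leung and Barron, 2006; Dalalyan and Salmon, 2012), but those results mix prescribed estimators at a higher temperature than Bayes' rule. We use a different property of the prior: grafting a small network onto an arbitrary one changes its log prior probability very little. No such graft can then raise the likelihood of a typical posterior draw by much. We apply this to two grafts, one that smooths the network and one that perturbs it at random. Through the identity of Stein (1981), the two resulting inequalities control the risk. The observation that cheap post-processing cannot improve an optimized network was used by B{\l}asiok et al. (2023) to study calibration. Our perturbation inequality is an approximate, blockwise form of Stein's superharmonicity condition.

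Section 2 sets up the regression problem. Sections 3 and 4 define the networks and the prior. Section 5 states the results, Section 6 discusses their scope and Section 7 contains the proofs.

\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\lesssim$ for inequality up to a constant. The constant $C$, which also appears as an exponent in $\log^Cn$, may change from line to line. All statements are for $n\geq n_0$. Both $C$ and $n_0$ may depend on $p$ and on the fixed function classes, basis and circuit size exponent introduced below. They never depend on $\kappa$, the design or the individual regression function.

\section{The Statistical Framework}

We observe $Y=(Y_1,\dots,Y_n)$, where
\begin{equation}\label{model}
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\stackrel{iid}{\sim}\mathcal N(0,1),
\end{equation}
at fixed points $x_i\in[0,1]^p$, with $p$ fixed. The loss is measured in the empirical norm $\|\cdot\|_n$, which comes from $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$. The design is called {\sl regular} if $n=m^p$ with $m$ a power of two and the points are $x_i=i/m$, indexed by $i\in\mK=\{0,\dots,m-1\}^p$.

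Two kinds of function classes will appear. The first is the compositional class $\mG$ of Schmidt-Hieber (2020). It consists of all $g_q\circ\dots\circ g_0$, where $g_i:[0,1]^{p_i}\to[0,1]^{p_{i+1}}$ for $i<q$, $p_0=p$ and $g_q$ is real-valued. Each coordinate of $g_i$ depends on at most $t_i$ variables and has $\alpha_i$-H\"older norm at most $K$. The complexity of $\mG$ and the associated rate are
\begin{equation}\label{gamma}
\gamma=\max_{0\leq i\leq q}\frac{t_i}{\alpha_i^\star},\quad\text{where}\quad\alpha_i^\star=\alpha_i\prod_{l>i}(\alpha_l\wedge1),\qquad\text{and}\qquad\varepsilon_n=n^{-1/(2+\gamma)}.
\end{equation}
An $\alpha$-H\"older ball is the case $q=0$, $t_0=p$, for which $\varepsilon_n=n^{-\alpha/(2\alpha+p)}$.

The second is the Sobolev ball $\mS(\alpha,Q)$ with $\alpha>p/2$ and $Q>0$. It consists of the real continuous periodic functions whose Fourier coefficients satisfy $\sum_{\nu\in\Z^p}(1+4\pi^2|\nu|^2)^\alpha|h_\nu|^2\leq Q$. Let $v_p$ be the volume of the unit ball of $\R^p$ divided by $(2\pi)^p$. Pinsker's constant for this class is
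\begin{equation}\label{pinsker}
c^\star(\alpha,Q)=\left(\frac{\alpha\,v_p}{\alpha+p}\right)^{2\alpha/(2\alpha+p)}\left(\frac{(2\alpha+p)\,Q}{p}\right)^{p/(2\alpha+p)}.
\end{equation}

\subsection{Motivating Example}
Let $p=4$ and $f_0(x)=h(x)+g\big((x_1+\dots+x_4)/4\big)$, where $h\in\mS(4,Q)$ and $g$ is a $2$-H\"older function of one variable. The sum need not be more than $2$-smooth, so a theorem for H\"older classes guarantees a squared error no better than $n^{-1/2}$. A statistician who knew $g$, $Q$ and the smoothness of $h$ could reach the maximal risk $(c^\star(4,Q)+o(1))\,n^{-2/3}$, and could do no better. The ridge term has complexity $\gamma=1/2$, and Theorem \ref{thm3} shows that the posterior mean reaches this same risk with none of that knowledge.

\section{Deep ReLU Networks with Dropout Shifts}

Let $\sigma(z)=\max(z,0)$, applied coordinatewise. A network with $L\geq1$ hidden layers has $N=nL$ neurons in each of them. Its parameter $B$ consists of $L$, weight matrices $W_1,\dots,W_{L+1}$ and two shift vectors $a_l,c_l\in\R^N$ for every hidden layer. Given a mask $u=(u_1,\dots,u_L)\in\{0,1\}^{NL}$, it computes
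$$
z_0=x,\qquad z_l=\sigma(W_lz_{l-1}+a_l+c_l\odot u_l),\qquad f_B(x;u)=W_{L+1}z_L,
$$
where $\odot$ is the coordinatewise product. Each entry of $c_l$ is dropped with probability $1/2$, in the manner of Srivastava et al. (2014), and the regression function is the exact Dropout average
\begin{equation}\label{net}
f_B(x)=2^{-NL}\sum_uf_B(x;u).
\end{equation}
When all $c_l$ vanish, this is an ordinary network. In general, $f_B$ is still a ReLU network of depth $L$, made of parallel copies that share their weights. For $n\geq p+3$, the number of weights and shifts in $B$ is
$$
T=pN+(L-1)N^2+N+2LN\leq n^2L^3.
$$
We write $s$ for the number of nonzero ones.

\section{The Spike-and-Slab Prior}

The prior has one hyperparameter $\kappa=\kappa_n\in[1,\log n]$, which sets the numerical precision. Nonzero parameters carry $b=\lceil\kappa\log_2n\rceil$ binary digits and take values in
$$
\mW=\{\pm j2^{-b}:j=1,\dots,2^b\}\subset[-1,1].
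$$
First draw the depth and the sparsity level from
$$
\pi(L,s)\propto\e^{-L^3}\binom Tsn^{-4s},\qquad L\geq1,\quad0\leq s\leq T.
$$
Then choose the $s$ nonzero positions uniformly, and fill them with independent uniform draws from $\mW$. Finally, condition the joint law on the event that $|f_B(x;u)|\leq2^L$ for all $x\in[0,1]^p$ and all masks $u$. The result is a prior $\Pi$ on a countable set $\mB$, with
\begin{equation}\label{prior}
\Pi(B)\propto w(B)=\e^{-L^3}\big(n^{-4}2^{-b-1}\big)^s,\qquad B\in\mB.
\end{equation}
The uniform connectivity pattern and the uniform slab are those of Polson and Ro\v{c}kov\'a (2018). The finite precision, the Dropout shifts, the law of the architecture and the depth-dependent bound on the output are changes to their construction.

Define the structural size $S(B)=L^3/2+s\log n$. For $n\geq p+3$, so that $n\geq 4$, we have
\begin{equation}\label{kraft}
\sum_{B\in\mB}w(B)\e^{S(B)}\leq\sum_{L\geq1}\e^{-L^3/2}(1+n^{-3})^{n^2L^3}\leq\sum_{L\geq1}\e^{-L^3/4}\leq1,
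\end{equation}
and, since $(b+1)\log2\leq2\kappa\log n$,
\begin{equation}\label{length}
\log(1/w(B))\leq6\kappa\,S(B).
\end{equation}
Opening a link costs $O(\log n)$ in log prior probability and supplies $b$ random digits. Randomness is therefore cheap when $\kappa$ is large, and this is what the sharp constant requires.

\section{Posterior Concentration and Efficiency}

We use the ordinary posterior $\Pi(B\mid Y)\propto w(B)\exp\{-\frac12\sum_i(Y_i-f_B(x_i))^2\}$. Posterior expectations are written $\Pi[\,\cdot\mid Y]$, and $\wh f=\Pi[f_B\mid Y]$ is the posterior mean. The symbol $\E$ denotes expectation when $Y$ follows \eqref{model} and $B$ is drawn from the posterior.

\subsection{Approximation and Grafting}

It is convenient to describe networks through Boolean circuits. Besides constants and the gates AND and NOT, our circuits may contain {\sl lookup gates}. A lookup gate owns a table of bits, whose length is a power of two not exceeding $n$, and returns the entry addressed by its input. The {\sl memory} of a circuit is the total length of its tables. A circuit is {\sl small} if it has at most $\log^{C_1}n$ inputs, outputs and gates, for a fixed exponent $C_1$. A lookup gate counts as one gate. Numbers are written in signed fixed-point binary.

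A Turing machine running for $t$ steps can be simulated by a circuit with $O(t\log t)$ gates (Pippenger and Fischer, 1979). Hence any polynomial-time computation on $\log^Cn$ bits, some of which may be hard-wired, is carried out by a small circuit without memory.

\begin{lemma}[Grafting]\label{graft}
Consider a small circuit with memory $d$. Its inputs are a point $\bar x\in2^{-\mu}\Z^p\cap[0,1]^p$ and a string $u$ of fair coins. For every filling $\omega\in\{0,1\}^d$ of its tables, it returns two numbers $A(\bar x,u)$, $D(\bar x,u)$ and a point $y(\bar x,u)\in[0,1]^p$. Then there are points $\bar x_i\in2^{-\mu}\Z^p\cap[0,1]^p$ with $|\bar x_i-x_i|_\infty<2^{-\mu}$, and an injective map $(B,\omega)\mapsto\wt B$ from $\mB\times\{0,1\}^d$ to $\mB$, such that
\begin{equation}\label{graft1}
f_{\wt B}(x_i)=\E_u\big[A(\bar x_i,u)\,f_B(y(\bar x_i,u))+D(\bar x_i,u)\big]\quad\text{for all }i
\end{equation}
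and, with $L$ the depth of $B$,
\begin{equation}\label{graft2}
\log\frac{w(B)}{w(\wt B)}\leq d\log2+\frac{5d}\kappa+L^2\log^Cn.
\end{equation}
\end{lemma}
\begin{proof} Section \ref{pf:graft}. \end{proof}

Two features of \eqref{graft2} matter. The bound does not involve the number of links of $B$, and its first term cancels exactly when we sum over the $2^d$ fillings. Note also that $\bar x_i=x_i$ whenever $x_i\in2^{-\mu}\Z^p$.

\begin{lemma}\label{approx}
For every $g\in\mG$ there is a small circuit with memory at most $Cn\varepsilon_n^2$ and input precision $\mu\in[\log_2n,C\log n]$ whose output at $\bar x$ is within $C\varepsilon_n$ of $g(x)$ whenever $|\bar x-x|_\infty\leq2^{-\mu}$.
\end{lemma}
\begin{proof} Section \ref{pf:approx}. \end{proof}

\subsection{Posterior Concentration}

\begin{theorem}\label{thm1}
For any design and any class $\mG$, with $\varepsilon_n$ as in \eqref{gamma},
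$$
\sup_{f_0\in\mG}\E\|f_B-f_0\|_n^2\leq C\kappa\,\varepsilon_n^2.
$$
In particular, if $f_0$ is $\alpha$-H\"older for some $\alpha>0$, then for every $M_n\to\infty$,
$$
\Pi\big(\|f_B-f_0\|_n>M_n\sqrt\kappa\;n^{-\alpha/(2\alpha+p)}\mid Y\big)\to0\quad\text{in probability}.
$$
\end{theorem}
\begin{proof} Section \ref{pf:thm1}. \end{proof}

\begin{remark}
The rate is exactly minimax for bounded $\kappa$, and it improves on the rate of Polson and Ro\v{c}kov\'a (2018) for every admissible $\kappa$. The proof remains valid for the prior restricted to ordinary networks, with all $c_l=0$.
\end{remark}

\subsection{Sharp Adaptation to Smoothness}

Now let the design be regular, and let $(\psi_k)_{k\in\mK}$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_n$, one for each $n$. We call the basis {\sl computable} if a single algorithm evaluates $\psi_k(x_i)$ to within $2^{-r}$ in time polynomial in $r$ and $\log n$. The tensor trigonometric, cosine, Haar and Walsh bases are examples.

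A filter $\lambda\in[0,1]^{\mK}$ defines the linear smoother $\sum_k\lambda_k\langle Y,\psi_k\rangle_n\psi_k$. Its risk at $f$ is
$$
R_n(\lambda,f)=\sum_{k\in\mK}\Big\{(1-\lambda_k)^2\langle f,\psi_k\rangle_n^2+\frac{\lambda_k^2}n\Big\}.
$$
The filter is {\sl monotone} if it is non-increasing in each coordinate of $k$. This covers projection estimators, spline-type filters and Pinsker's filter, with a separate bandwidth in every direction. Let $R_n^\star(f)$ be the minimum of $R_n(\lambda,f)$ over monotone filters. It is the risk of an oracle who tunes the smoother knowing $f$.

\begin{theorem}\label{thm2}
Let the design be regular and the basis computable. There is an absolute constant $C_0$ such that every $f_0$ with $\|f_0\|_n\leq n$ satisfies
\begin{equation}\label{oracle0}
\E\|\wh f-f_0\|_n^2\leq\Big(1+\frac{C_0}{\sqrt\kappa}\Big)R_n^\star(f_0)+\frac{\log^Cn}n.
\end{equation}
More generally, if $g$ is computed on the design by a small circuit with memory $d$, and $\|g\|_n\leq n$, then
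\begin{equation}\label{oracle}
\E\|\wh f-f_0\|_n^2\leq\Big(1+\frac{C_0}{\sqrt\kappa}\Big)R_n^\star(f_0-g)+\frac{(1+d)\log^Cn}n.
\end{equation}
\end{theorem}
\begin{proof} Section \ref{pf:thm2}. \end{proof}

No smoothness is assumed here. Neither the basis nor $g$ enters the prior, so one posterior satisfies all these inequalities at once.

\begin{theorem}\label{thm3}
Let the design be regular and let $\kappa_n\to\infty$. Fix $\alpha>p/2$ and $Q>0$. Let $\mathcal F$ be either $\mS(\alpha,Q)$ or $\{h+g:h\in\mS(\alpha,Q),\,g\in\mG\}$, where $\mG$ has complexity $\gamma<p/\alpha$. Then
$$
\lim_{n\to\infty}n^{\frac{2\alpha}{2\alpha+p}}\sup_{f_0\in\mathcal F}\E\|\wh f-f_0\|_n^2
=\lim_{n\to\infty}n^{\frac{2\alpha}{2\alpha+p}}\inf_{\wt f}\sup_{f_0\in\mathcal F}\E\|\wt f-f_0\|_n^2
=c^\star(\alpha,Q),
$$
where the infimum is over all estimators. If $\kappa$ is instead held fixed, the first expression has upper limit at most $(1+C_0/\sqrt\kappa)\,c^\star(\alpha,Q)$.
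\end{theorem}
\begin{proof} Section \ref{pf:thm3}. \end{proof}

Finally, the posterior stays on sparse networks. For H\"older functions, the next bound is of order $n^{p/(2\alpha+p)}/\log n$, compared with $n^{p/(2\alpha+p)}\log^{2\delta}n$ in Polson and Ro\v{c}kov\'a (2018).

\begin{corollary}
For any design, any $f_0\in\mG$ and any $M_n\to\infty$, we have $\Pi(s>M_n\,n\varepsilon_n^2/\log n\mid Y)\to0$ in probability.
\end{corollary}
\begin{proof}
Section \ref{pf:thm1} shows that $\E S(B)\lesssim n\varepsilon_n^2$. Apply Markov's inequality.
\end{proof}

\section{Discussion}

Deep networks are usually recommended for targets on which linear smoothers do badly. Our results show that this flexibility need not cost anything, to first order, on the classes where linear smoothers are optimal. Two ingredients are responsible: (a) the random depth and the Dropout average make the prior nearly closed under linear filtering, and (b) the digits of the slab make it nearly closed under random perturbation.

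The results have limits. They concern the prior \eqref{prior}, and we do not know whether the unmodified prior of Polson and Ro\v{c}kov\'a (2018) is efficient. The sharp constant is proved for the posterior mean on a regular design, and not for the radius of the posterior. A large fixed $\kappa$ gives the exact concentration rate and a constant arbitrarily close to Pinsker's. A diverging $\kappa$ gives Pinsker's constant itself, but our concentration bound then loses the factor $\sqrt\kappa$. Whether that loss is real is open. Lastly, the theorems are asymptotic and make no claim about computing the posterior or the average \eqref{net}.

\section{Proofs}

\subsection{Proof of Lemma \ref{graft}}\label{pf:graft}

{\sl Programs.} A program is a list of instructions, each of which writes a new real register. An instruction loads $0$, $1$ or a fresh coin, adds two distinct registers, or copies, negates, halves or applies $\sigma$ to one register. Store a register $z$ in two neurons $\sigma(z)$ and $\sigma(-z)$, execute one instruction per layer and carry the earlier registers forward. A coin is a neuron whose only nonzero parameter is a Dropout shift equal to $1$. A program with $k$ registers thus becomes a network with $O(k)$ layers, $O(k)$ active neurons per layer and $O(k^2)$ nonzero parameters, all in $\{\pm1,\pm\frac12\}\subset\mW$.

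Programs simulate Boolean gates through $1-\beta$ and $\sigma(\beta+\beta'-1)$, and they multiply by $2^{\pm j}$ in $O(j)$ instructions. They also extract digits. If $j\geq0$ and $z\in[0,2^{j+1})$ has fractional part at most $1-2^{-r}$, then
$$
\1\{z\geq2^j\}=\sigma\big(2^r(z-2^j)+1\big)-\sigma\big(2^r(z-2^j)\big).
$$
Subtracting $2^j$ times this bit and repeating yields all digits of $\lfloor z\rfloor$.

Let $r$ be the least integer with $2^r>np$, and consider the offsets $\varsigma\in\{0,2^{-r},\dots,1-2^{-r}\}$. For each of the $np$ design coordinates $x_{ij}$, at most one offset puts the fractional part of $2^\mu x_{ij}+\varsigma$ in $(1-2^{-r},1)$. Choose an offset for which this never happens, and set $\bar x_{ij}=2^{-\mu}\lfloor2^\mu x_{ij}+\varsigma\rfloor$. A program with $\log^Cn$ registers then computes the digits of $\bar x_i$ from $x_i$, for every $i$.

\medskip
{\sl Lookup gates.} We store many bits in each weight, as in Bartlett et al. (1998) and Shen et al. (2022). For a table of length $d_0$, let $V=\lceil\sqrt{d_0/b}\,\rceil$ and $\delta=2^{-b}$. Pad the table with zeros and cut it into $V^2$ words $J_{ij}\in\{0,\dots,2^b-1\}$, $1\leq i,j\leq V$. Put $\beta_{ij}=(J_{ij}+1)\delta\in\mW$. A program converts the address into a row $i_0$, a column $j_0$ and a position within the word. Two layers compute
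$$
\rho_i=\sigma\big(\delta-\sigma(\delta i_0-\delta i)-\sigma(\delta i-\delta i_0)\big)=\delta\,\1\{i=i_0\},
$$
and likewise $\chi_j=\delta\,\1\{j=j_0\}$. The shifts $\pm\delta i$ lie in $\mW$ because $V\leq2^b$. Two more layers compute
$$
\sum_j\sigma\Big(\sum_i\beta_{ij}\rho_i+\chi_j-\delta\Big)=\delta\,\beta_{i_0j_0}.
$$
A program then recovers the integer $J_{i_0j_0}$ and selects the required digit.

These four layers use $O(V)$ neurons and $V^2+O(V)\leq d_0/b+C\sqrt{d_0}$ nonzero parameters. Each nonzero parameter lowers $\log w$ by at most $b\log2+5\log n$. Since $5\log n/b\leq4/\kappa$, their total cost is at most
\begin{equation}\label{tablecost}
d_0\log2+4d_0/\kappa+C\sqrt{d_0}\,\log^2n\leq d_0\log2+5d_0/\kappa+\log^Cn.
\end{equation}

\medskip
{\sl Assembly.} The network $\wt B$ has three parts. The front computes $\bar x_i$ and runs the circuit, one gate at a time. Its last layer holds $y$ in the first $p$ neurons. It also holds the digits of the positive and negative parts of $A$ and $D$, and a constant digit $1$.

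The middle contains a verbatim copy of $B$, placed in the first $nL$ neurons of the next $L$ layers and fed with $y$. Its mask $u'$ is independent of the coins $u$. Alongside it, each digit $\beta$ is carried in three neurons, which after $l$ layers hold $\beta$, $2^l\beta$ and $2^l\beta$. The last two double by adding each other. This takes at most $L\log^Cn$ parameters. Write $F=f_B(y;u')$. One further layer uses the output weights of $B$ to form $\sigma(F+2^L)=F+2^L$.

The back is a program whose inputs are $F+2^L$ and the numbers $\beta$ and $2^L\beta$, among them $2^L$. Because $|F|\leq2^L$,
$$
\beta F=\sigma\big((F+2^L)-2\cdot2^L+2\cdot2^L\beta\big)-2^L\beta\qquad\text{for }\beta\in\{0,1\}.
$$
Summing over digits gives $AF+D$. At design points $|AF+D|\leq2^{L+k}$ for an integer $k\leq\log^Cn$ that depends only on the number of digits. We clip the output to $[-2^{L+k},2^{L+k}]$, which does not change it at design points. The back has at most $\log^Cn$ instructions, and they do not depend on $L$. Averaging over $u'$ and then over $u$ gives \eqref{graft1}.

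The new depth is $L+\ell$, where $\ell\leq\log^Cn$ does not depend on $(B,\omega)$. By padding we may assume $\ell\geq k$, so the output is bounded by $2^{L+\ell}$ everywhere. We have added $O(\sqrt n)+\log^Cn\leq n$ neurons to each layer, so the width $n(L+\ell)$ suffices. Hence $\wt B\in\mB$.

The depth of $\wt B$ determines $L$. Then $B$ and the words $J_{ij}$ can be read off known positions, so the map is injective. Finally, \eqref{graft2} follows by adding \eqref{tablecost} over the lookup gates, the cost $L\log^Cn$ of all other new parameters, and $(L+\ell)^3-L^3\leq7\ell^3L^2$. \qed

\subsection{Proof of Lemma \ref{approx}}\label{pf:approx}

We store corrections rather than values, an idea that goes back to Kolmogorov and Tikhomirov (1959). Let $h$ be a function of $t$ variables with $\alpha$-H\"older norm at most $K$. For a dyadic cube $I$ of side $2^{-j}$ with lower corner $x_I$, let $T_I$ be the Taylor polynomial of $h$ at $x_I$ of degree $\lceil\alpha\rceil-1$. Then $|h-T_I|\lesssim2^{-j\alpha}$ on $I$.

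Define polynomials $P_I$ from coarse to fine. Let $I^-$ be the parent of $I$, with $P_{I^-}=0$ when $j=0$. Expand $2^{\lceil j\alpha\rceil}(T_I-P_{I^-})$ in the monomials of $2^j(x-x_I)$ and round the coefficients to the nearest integers. Add $2^{-\lceil j\alpha\rceil}$ times the rounded polynomial to $P_{I^-}$ to obtain $P_I$. Then $|P_I-T_I|\lesssim2^{-j\alpha}$ on $I$, with a constant that depends only on the number of monomials. The same bound for $I^-$ gives $|T_I-P_{I^-}|\lesssim2^{-j\alpha}$ on $I$. By equivalence of norms on polynomials of fixed degree, the rounded integers are bounded uniformly in $I$ and $j$.

Level $j$ is therefore stored in $O(1)$ tables of length $2^{jt}$, and evaluating $P_I$ at a dyadic point of $I$ reads each table once. Stopping at the first $j$ with $2^{-j\alpha}\leq\delta$ gives error $O(\delta)$ and memory $O(\delta^{-t/\alpha})$.

Apply this to each coordinate of $g_i$ with $\delta_i=\varepsilon_n^{\alpha_i/\alpha_i^\star}$. The memory is $O(\varepsilon_n^{-t_i/\alpha_i^\star})$, which is $O(\varepsilon_n^{-\gamma})=O(n\varepsilon_n^2)$. In particular, every table is shorter than $n$. Clip the intermediate outputs to $[0,1]$ and compose. All numbers have $O(\log n)$ digits, so the circuit is small. The error $\epsilon_i$ after stage $i$ satisfies $\epsilon_i\lesssim\delta_i+\epsilon_{i-1}^{\alpha_i\wedge1}$, with $\epsilon_{-1}=2^{-\mu}$. If $\mu$ is a large multiple of $\log n$, this gives $\epsilon_q\lesssim\varepsilon_n$. \qed

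\subsection{Proof of Theorem \ref{thm1}}\label{pf:thm1}

Let $\theta=\theta(B)$ and $\theta_0$ be the vectors of values of $f_B$ and $f_0$ on the design, and let $\eta=Y-\theta$. The zero network of depth one has $w=\e^{-1}$. Together with \eqref{kraft}, this gives
\begin{equation}\label{moments}
\Pi\big[\e^{|\eta|^2/2+S(B)}\mid Y\big]\leq\e^{1+|Y|^2/2}.
\end{equation}
Thus $|\eta|^2+2S(B)-|Y|^2$ has an exponential upper tail under the posterior, uniformly in $Y$. It follows that $|\eta|$, $|\theta|$ and $S(B)$ have finite moments of all orders under $\E$, and that $\E|\eta|^4\lesssim1+\E|Y|^4$.

We next prove a resolvability bound in the style of Barron and Cover (1991) and Zhang (2006). For any $f_0$ and any $B_0\in\mB$,
\begin{equation}\label{resolv}
\E S(B)\leq\Delta\quad\text{and}\quad\E|\theta-\theta_0|^2\leq32\kappa\Delta,\qquad\text{where }\Delta=|\theta(B_0)-\theta_0|^2+\log\frac1{w(B_0)}.
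\end{equation}
Let $\ell_B=\exp\{\langle\xi,\theta-\theta_0\rangle-|\theta-\theta_0|^2/2\}$ and $Z=\sum_Bw(B)\ell_B$. Keeping only the term $B_0$ shows $\E\log Z\geq-\Delta$, while Jensen's inequality shows $\E\log Z\leq0$. For an integrable function $X=X(B,Y)$, two applications of Jensen's inequality give
$$
\E X\leq\Delta+\log\sum_Bw(B)\,\E_\xi\big[\ell_B\,\e^{X(B,Y)}\big],
$$
where $B$ is held fixed inside $\E_\xi$. The choice $X=S(B)$ and \eqref{kraft} prove the first claim. Since $\E_\xi\ell_B^{1/2}=\e^{-|\theta-\theta_0|^2/8}$, the choice $X=|\theta-\theta_0|^2/8-\frac12\log\ell_B$ gives
$$
\E|\theta-\theta_0|^2\leq8\Delta+4\,\E\log\ell_B.
$$
Now $w(B)\ell_B\leq Z$, so \eqref{length} yields $\E\log\ell_B\leq6\kappa\,\E S(B)\leq6\kappa\Delta$. This proves \eqref{resolv}.

For $f_0\in\mG$, apply Lemma \ref{graft} to the zero network, with no coins, $A=0$, $y=0$ and $D$ the output of the circuit in Lemma \ref{approx}. The resulting $B_0$ has $\Delta\lesssim n\varepsilon_n^2+\log^Cn\lesssim n\varepsilon_n^2$. The theorem follows from \eqref{resolv} and Markov's inequality. \qed

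\subsection{Proof of Theorem \ref{thm2}}\label{pf:thm2}

It suffices to prove \eqref{oracle}, since \eqref{oracle0} is the case $g=0$. We keep the notation of Section \ref{pf:thm1} and identify $g$ with its vector of design values. Let $\wh\theta=\Pi[\theta\mid Y]$. The vectors $e_k=n^{-1/2}(\psi_k(x_i))_{i\in\mK}$ are orthonormal in $\R^n$. We have $|\theta_0|,|g|\leq n^{3/2}$, and hence $\E|\eta|^4\lesssim n^6$.

\medskip
{\sl Step 1: Reduction to blocks.} This step is classical (Cavalier and Tsybakov, 2001). Let $H$ be the power of two in $[\log n,2\log n)$. Partition $\{0,\dots,m-1\}$ by making each $k<H$ a singleton and cutting each range $[2^l,2^{l+1})$ with $2^l\geq H$ into $H$ equal intervals. Products of $p$ such intervals partition $\mK$ into $J\lesssim\log^{2p}n$ blocks $I_j$. The size $d_j$ of $I_j$ is a power of two. Let $P_j$ be the projection onto the span of $\{e_k:k\in I_j\}$, and let $j(k)$ be the block containing $k$. Put
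$$
E_j=|P_j(\theta_0-g)|^2,\qquad\lambda_j^\star=\frac{E_j}{d_j+E_j},\qquad\Lambda=\sum_j\lambda_j^\star P_j,\qquad\Gamma=\mathrm{Id}-\Lambda.
$$
Among filters that are constant on blocks, $\lambda^\star$ minimizes $nR_n(\cdot,f_0-g)$. The minimum is
$$
R=|\Gamma(\theta_0-g)|^2+\tr\Lambda^2=\sum_jd_j\lambda_j^\star=\tr\Lambda.
$$

In one dimension, let $\underline k$ be the left endpoint of the interval containing $k$. That interval has at most $\max(1,k/H)$ elements, so $\#\{k':\underline{k'}\leq k\}\leq(1+1/H)(k+1)$. Every non-increasing $\phi\geq0$ is a non-negative combination of indicators of initial segments. Therefore $\sum_k\phi(\underline k)\leq(1+1/H)\sum_k\phi(k)$.

Given a monotone filter, replace it on each block by its value at the lower corner. The bias does not increase. By the last inequality, applied to one coordinate at a time, the variance grows by a factor of at most $(1+1/H)^p$. Hence
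\begin{equation}\label{blocks}
R\leq(1+1/\log n)^p\,nR_n^\star(f_0-g).
\end{equation}

\medskip
{\sl Step 2: A crude bound.} Let $z_k$ be the integer nearest to $\langle\theta_0-g,e_k\rangle$ if $\lambda^\star_{j(k)}\geq1/2$, and let $z_k=0$ otherwise. In the first case $d_j\leq2d_j\lambda_j^\star$, and in the second $E_j\leq2d_j\lambda_j^\star$. Therefore $|g+\sum_kz_ke_k-\theta_0|^2\leq2R$. For each block of the first kind, store the $z_k$ in $O(\log n)$ tables of length $d_j$. These tables have total length $O(R\log n)$.

Apply Lemma \ref{graft} to the zero network, with coins that form a uniform $k\in\mK$, with $A=0$ and $y=0$, and with $D=g_i+nz_ke_k(i)$ computed to within $1/n$. The resulting $B_0$ has $\Delta\leq U\log^Cn$, where
$$
U=1+R+d.
$$
Since $\E L^2\leq(\E L^3)^{2/3}$ and $|\Gamma(\theta-g)|^2\leq2R+2|\theta-\theta_0|^2$, the bound \eqref{resolv} gives
\begin{equation}\label{crude}
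\E L^2\leq U^{2/3}\log^Cn,\qquad\E|\Gamma(\theta-g)|^2\leq U\log^Cn.
\end{equation}

\medskip
{\sl Step 3: A risk identity.} The Jacobian of $Y\mapsto\wh\theta$ is the posterior covariance of $\theta$. Its trace is $\Pi[|\eta|^2\mid Y]-|Y-\wh\theta|^2$, and by \eqref{moments} it grows at most quadratically in $Y$. The identity of Stein (1981) therefore applies and gives
$$
\E|\wh\theta-\theta_0|^2=\E|Y-\wh\theta|^2+2\,\E\operatorname{div}\wh\theta-n=2\,\E|\eta|^2-\E|Y-\wh\theta|^2-n.
$$
Let $\theta^\star=g+\Lambda(Y-g)$, so that $Y-\theta^\star=\Gamma(Y-g)$. Expanding a square,
$$
|Y-\wh\theta|^2=|\wh\theta-\theta^\star|^2+2\langle Y-\wh\theta,\Gamma(Y-g)\rangle-|\Gamma(Y-g)|^2.
$$
As $Y-\wh\theta=\Pi[\eta\mid Y]$ and $Y-g=\eta+(\theta-g)$, the inner product has expectation $\E\langle\eta,\Gamma\eta\rangle+\E\langle\eta,\Gamma(\theta-g)\rangle$. Moreover, $\E|\Gamma(Y-g)|^2=n+R-2\tr\Lambda$. Substituting,
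\begin{equation}\label{identity}
\E|\wh\theta-\theta_0|^2+\E|\wh\theta-\theta^\star|^2
=R-2\,\E\langle\eta,\Gamma(\theta-g)\rangle+2\sum_j\lambda_j^\star\big(\E|P_j\eta|^2-d_j\big).
\end{equation}
We bound the last two terms from above by grafting.

\medskip
{\sl Step 4: Grafts cannot improve the likelihood.} A {\sl move} with memory $d_0$ consists of a circuit as in Lemma \ref{graft}, a nonempty set $\Omega\subset\{0,1\}^{d_0}$ of fillings, and vectors $\delta_\omega=\delta_\omega(\theta)$ such that, for all $B\in\mB$ and $\omega\in\Omega$,
\begin{equation}\label{move}
|\theta(\wt B)-\theta-\delta_\omega|\leq n^{-20}(1+|\theta|+|g|),\qquad|\delta_\omega|\leq|\theta|+|g|+n^{9/2}.
\end{equation}
Its {\sl gain} is
$$
G=\log\Big(2^{-d_0}\sum_{\omega\in\Omega}\exp\big\{\langle\eta,\delta_\omega\rangle-|\delta_\omega|^2/2\big\}\Big).
$$
By \eqref{move} and $|\theta|\leq|\eta|+|Y|$, the log-likelihood ratio of $\wt B$ to $B$ differs from $\langle\eta,\delta_\omega\rangle-|\delta_\omega|^2/2$ by at most $\varrho=3n^{-20}(n^5+|\eta|+|Y|)^2$. Note that $\E\varrho\leq1$. Since $(B,\omega)\mapsto\wt B$ is injective, $\sum_{B}\sum_{\omega\in\Omega}\Pi(\wt B\mid Y)\leq1$. Together with \eqref{graft2}, this yields
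$$
\Pi\big[\exp\{G-5d_0/\kappa-L^2\log^Cn-\varrho\}\mid Y\big]\leq1\qquad\text{for every }Y.
$$
Sum this over a family of at most $n^5$ moves with the same memory and the same bound on circuit size. Jensen's inequality and \eqref{crude} then give
\begin{equation}\label{gain}
\E\max G\leq5d_0/\kappa+U^{2/3}\log^Cn,
\end{equation}
where the maximum is over the family.

\medskip
{\sl Step 5: The smoothing move.} Fix $t\in(0,1]$ and let $\delta=-t\,\Gamma(\theta-g)$. To realize it at the design point $x_i$, let the coins form a uniform pair $(i',k)\in\mK^2$. Compute
$$
a=n^2t\,(1-\lambda^\star_{j(k)})\,e_k(i)\,e_k(i')
$$
to within $n^{-21}$. For this, the $J$ numbers $t(1-\lambda_j^\star)$ are hard-wired to $O(\log n)$ digits. Set
$$
y=x_{i'},\qquad A=n\,\1\{i'=i\}-a,\qquad D=a\,g_{i'}.
$$
Without rounding, the right side of \eqref{graft1} would equal $\theta_i+\delta_i$. With rounding, \eqref{move} holds. The circuit is small and evaluates $g$ once, so its memory is $d$. Let $\Omega$ consist of the single filling that defines $g$. Then
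$$
G=-d\log2-t\langle\eta,\Gamma(\theta-g)\rangle-t^2|\Gamma(\theta-g)|^2/2.
$$
By \eqref{gain} and \eqref{crude}, with $C$ independent of $t$,
$$
-\E\langle\eta,\Gamma(\theta-g)\rangle\leq t^{-1}\big(6d+U^{2/3}\log^Cn\big)+t\,U\log^Cn.
$$
Taking $t=\log^{-C-1}n$ and enlarging $C$, we obtain
\begin{equation}\label{smooth}
-\E\langle\eta,\Gamma(\theta-g)\rangle\leq U/\log n+(d+U^{2/3})\log^Cn.
\end{equation}

\medskip
{\sl Step 6: The perturbation moves.} Fix a block $I_j$ and put $r=|P_j\eta|^2/d_j$. We show that if $r$ is noticeably larger than one, then adding random signs in this block has a large gain. To spread the residual evenly over coordinates, we use a Hadamard matrix with random column signs, as in Ailon and Chazelle (2009).

Identify $\mK$ with the field of $n$ elements. For each of the $n^4$ polynomials of degree at most three over this field, let $\zeta_k\in\{\pm1\}$ encode the first bit of its value at $k$. For a uniformly chosen polynomial, these signs are fair and four-wise independent (Joffe, 1974). For a fixed polynomial, a small circuit computes $k\mapsto\zeta_k$. Identify $I_j$ with the binary strings of length $\log_2d_j$ through its free digits, and write $k\cdot k'$ for the inner product of two strings. For each $\zeta$, the vectors
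$$
v_{k'}=d_j^{-1/2}\sum_{k\in I_j}(-1)^{k\cdot k'}\zeta_ke_k,\qquad k'\in I_j,
$$
form an orthonormal basis of the range of $P_j$.

Let $\tau$ be zero or a power of two in $[1/n,n^4]$. Take $\Omega=\{0,1\}^{d_j}$ and $\delta_\omega=\tau\sum_{k'}(-1)^{\omega_{k'}}v_{k'}$. This move is realized by coins that form a uniform pair $(k,k')\in I_j^2$, with
$$
y=x_i,\qquad A=1,\qquad D=\tau\,d_j^{3/2}(-1)^{\omega_{k'}+k\cdot k'}\zeta_k\,e_k(i),
$$
where $D$ is computed to within $n^{-21}$. There is one lookup gate, of length $d_j$, and there are at most $n^5$ pairs $(\zeta,\tau)$. With $\eta_{k'}=\langle\eta,v_{k'}\rangle$, the gain is
$$
G=\sum_{k'\in I_j}\big\{\log\cosh(\tau\eta_{k'})-\tau^2/2\big\}.
$$

For every $\zeta$, the average of $\eta_{k'}^2$ over the block is $r$. By four-wise independence, the mean of each $\eta_{k'}^4$ over $\zeta$ is at most $3r^2$. Hence for every $\eta$ there is a $\zeta$ for which the block average of $\eta_{k'}^4$ is at most $3r^2$. By H\"older's inequality, the block average of $|\eta_{k'}|$ is then at least $\sqrt{r/3}$. Use this $\zeta$, and let $\epsilon=\kappa^{-1/2}$.

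If $1+\epsilon<r\leq12$, choose $\tau$ with $(r-1)/(4r^2)\leq\tau^2\leq(r-1)/r^2$. The inequality $\log\cosh z\geq z^2/2-z^4/12$ gives
$$
\frac G{d_j}\geq\frac{\tau^2(r-1)}2-\frac{\tau^4r^2}4\geq\frac{(r-1)^2}{16r^2}\geq\frac{\epsilon\,(r-1)}{384},
$$
where the last step uses $(r-1)/r\geq\epsilon/2$ and $r\leq12$. If $12<r\leq n^8$, choose $\tau$ with $\frac12\sqrt{r/3}\leq\tau\leq\sqrt{r/3}$. The inequality $\log\cosh z\geq|z|-\log2$ gives
$$
\frac G{d_j}\geq\tau\sqrt{r/3}-\frac{\tau^2}2-\log2\geq\frac r8-\log2\geq\frac r{16}\geq\frac{\epsilon\,(r-1)}{384}.
$$
Both choices of $\tau$ lie in $[1/n,n^4]$. The choice $\tau=0$ shows that $\max G\geq0$ always. In all cases, therefore,
$$
|P_j\eta|^2-d_j\leq\epsilon\,d_j+\frac{384}\epsilon\max G+|\eta|^2\,\1\{|\eta|^2>n^8\}.
$$
The last term has expectation at most $n^{-8}\E|\eta|^4\leq1$. By \eqref{gain} with $d_0=d_j$,
\begin{equation}\label{perturb}
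\E|P_j\eta|^2-d_j\leq1921\,d_j/\sqrt\kappa+U^{2/3}\log^Cn.
\end{equation}

\medskip
{\sl Step 7: Conclusion.} Insert \eqref{smooth} and \eqref{perturb} into \eqref{identity}. Since $\sum_j\lambda_j^\star d_j=R$ and $J\leq\log^Cn$,
$$
\E|\wh\theta-\theta_0|^2\leq\big(1+3842/\sqrt\kappa\big)R+2U/\log n+(d+U^{2/3})\log^Cn.
$$
Young's inequality gives $U^{2/3}\log^Cn\leq U/\log n+\log^{3C+2}n$. Also $1/\log n=o(\kappa^{-1/2})$, because $\kappa\leq\log n$. Recall that $U=1+R+d$, apply \eqref{blocks} and divide by $n$. This proves \eqref{oracle} with $C_0=4000$. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{pf:thm3}

We use the following form of Pinsker's theorem (Pinsker, 1980; Johnstone, 2019, Chapter 5). Consider independent observations $y_k\sim\mathcal N(\vartheta_k,1/n)$ and the ellipsoid $\sum_ka_k^2\vartheta_k^2\leq Q$, with fixed positive weights $a_k\to\infty$. Let $z$ solve $\sum_ka_k(z-a_k)_+=nQ$, and put $\lambda_k=(1-a_k/z)_+$. Then the estimator $(\lambda_ky_k)$ has maximal quadratic risk $r_n=n^{-1}\sum_k\lambda_k$ over the ellipsoid, and the minimax risk is $(1+o(1))\,r_n$.

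Let $\varphi_0=1$, $\varphi_{2l-1}(x)=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l}(x)=\sqrt2\sin(2\pi lx)$, and let $\varphi_k$, $k\in\{0,1,\dots\}^p$, be their tensor products. In this basis, $\mS(\alpha,Q)$ is the ellipsoid with weights
$$
a_k=\Big(1+4\pi^2\sum_{l=1}^p\lceil k_l/2\rceil^2\Big)^{\alpha/2}.
$$
These weights are non-decreasing in each coordinate, so $\lambda$ is monotone. Put $\beta=p/\alpha$. Counting lattice points gives $\#\{k:a_k\leq y\}\sim v_py^\beta$, and hence
$$
\sum_k\lambda_k\sim\frac{v_p\,z^\beta}{\beta+1},\qquad nQ\sim\frac{v_p\,\beta\,z^{\beta+2}}{(\beta+1)(\beta+2)}.
$$
Eliminating $z$ yields $r_n\sim c^\star(\alpha,Q)\,n^{-2\alpha/(2\alpha+p)}$. Note that $m^{-2\alpha}=n^{-2\alpha/p}=o(r_n)$.

Divide the univariate function $\varphi_{m-1}$ by $\sqrt2$. The tensor products indexed by $\mK$ then form a computable orthonormal basis $(\psi_k)$ for $\langle\cdot,\cdot\rangle_n$, with $\psi_k=\varphi_k$ for $k\in\mK_0=\{0,\dots,m-2\}^p$.

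\medskip
{\sl Upper bound.} Let $f_0=h+g_0$, where $h\in\mS(\alpha,Q)$ and either $g_0=0$ or $g_0\in\mG$. Such functions are uniformly bounded because $\alpha>p/2$. Write $h=h^{(1)}+h^{(2)}$, where $h^{(1)}$ contains the frequencies $|\nu|_\infty<m/2$, that is, the indices in $\mK_0$. Frequencies that agree modulo $m$ coincide on the design. The Cauchy--Schwarz inequality within each residue class $\rho$ gives
$$
\|h^{(2)}\|_n^2\leq Q\max_\rho\sum_{\nu\equiv\rho,\ |\nu|_\infty\geq m/2}|2\pi\nu|^{-2\alpha}\lesssim m^{-2\alpha}=o(r_n).
$$
If $g_0=0$, take $g=0$. Otherwise let $g$ be the output of the circuit that Lemma \ref{approx} provides for $g_0$. Since $\gamma<p/\alpha$, the quantity $\varepsilon_n^2$ is smaller than $r_n$ by a power of $n$. Thus $\|g-g_0\|_n^2$ and $(1+d)\log^Cn/n$ are both $o(r_n)$.

Restrict $\lambda$ to $\mK$. Pinsker's theorem gives $R_n(\lambda,h^{(1)})\leq r_n$, and $R_n(\lambda,\cdot)^{1/2}$ is $1$-Lipschitz for $\|\cdot\|_n$. Therefore
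$$
R_n^\star(f_0-g)^{1/2}\leq r_n^{1/2}+\|h^{(2)}\|_n+\|g_0-g\|_n=(1+o(1))\,r_n^{1/2},
$$
uniformly over $\mathcal F$. By Theorem \ref{thm2}, the maximal risk of $\wh f$ is at most $(1+C_0/\sqrt\kappa+o(1))\,r_n$.

\medskip
{\sl Lower bound.} Since $0\in\mG$, the class $\mathcal F$ contains every $f_0=\sum_{k\in\mK_0}\vartheta_k\varphi_k$ with $\sum a_k^2\vartheta_k^2\leq Q$. In this submodel, the statistics $\langle Y,\psi_k\rangle_n$, $k\in\mK_0$, are sufficient and are independent $\mathcal N(\vartheta_k,1/n)$. The loss $\|\wt f-f_0\|_n^2$ is at least $\sum_{k\in\mK_0}(\langle\wt f,\psi_k\rangle_n-\vartheta_k)^2$. Suppose an estimator has maximal risk $r$ over $\mathcal F$. Estimating the coordinates outside $\mK_0$ by zero, we obtain an estimator in the sequence model with maximal risk at most $r+Q(\pi m)^{-2\alpha}$ over the whole ellipsoid. Pinsker's theorem forces $r\geq(1-o(1))\,r_n$. Together with the upper bound, this proves the theorem. \qed

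\section{References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Ailon, N. and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM Journal on Computing}, 39, 302--322.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 2159--2173.

B{\l}asiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. \emph{arXiv:2304.09424}.

Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{Journal of Machine Learning Research}, 26(122), 1--58.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. \emph{Mathematical Methods of Statistics}, 10, 247--282.

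Coulson, D. A. and Wells, M. T. (2026). Minimaxity and admissibility of Bayesian neural networks. \emph{arXiv:2604.04673}.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Annals of Statistics}, 40, 2327--2355.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. \emph{Automation and Remote Control}, 45, 1434--1440.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability}, 2, 161--162.

Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book manuscript, Stanford University.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2), 3--86.

Kong, I. and Kim, Y. (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{Journal of Machine Learning Research}, 26(94), 1--60.

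Lee, K., Lin, L., Park, J. and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. \emph{arXiv:2506.19144}.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52, 3396--3410.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. \emph{arXiv:2610.22693}.

Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. \emph{arXiv:2610.23308}.

Nussbaum, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. \emph{Annals of Statistics}, 13, 984--997.

Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. \emph{arXiv:2410.06378}.

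Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 120--133.

Pippenger, N. and Fischer, M. J. (1979). Relations among complexity measures. \emph{Journal of the ACM}, 26, 361--381.

Polson, N. and Ro\v{c}kov\'a, V. (2018). Posterior concentration for sparse deep learning. \emph{Advances in Neural Information Processing Systems}, 31.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48, 1875--1897.

Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 157, 101--135.

Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{Journal of Machine Learning Research}, 15, 1929--1958.

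Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1135--1151.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2180--2210.

}

\end{document}
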